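# The Exact Lipschitz Threshold for Robust Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast aggregator should have low worst-case regret, and it should not overreact to small changes in the reports. Guo et al. (2024) give an approximation scheme for the best $L$-Lipschitz aggregator of two conditionally independent agents. Their experiments reach near-optimal regret at about $L=20$. We determine exactly how small $L$ can be. An $L$-Lipschitz aggregator can be minimax optimal among all aggregators if and only if $L\ge L^*=5.1009\ldots$, an explicit algebraic number. Below this threshold the excess regret is $\Theta((L^*-L)^3)$. At the threshold we give a closed-form aggregator whose regret equals the lower bound $\frac18(5\sqrt5-11)$ of Arieli et al. (2018). The proofs use no numerical optimization.

## 1 Introduction

A decision-maker who combines two forecasts rarely knows the prior or the signals behind them. Arieli et al. (2018) therefore evaluate an aggregator by its worst-case regret against an omniscient Bayesian. Rules with low regret can be very unstable. For example, their average prior rule maps the reports $(0.1\%,99\%)$ to about $9\%$, and the nearby reports $(1\%,99.9\%)$ to about $91\%$.

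Guo et al. (2024) rule out this behavior by bounding the aggregator's Lipschitz constant by $L$, and they give a fully polynomial time approximation scheme (FPTAS) for the restricted problem. Their guarantee compares the output with other $L$-Lipschitz aggregators. The cost of the restriction itself is studied only experimentally: they report regret around $0.024$ for $L\le4$, and near-optimal regret for $L$ around $20$. This leaves open whether any finite $L$ is free of cost, and if so, which is the smallest.

This paper answers both questions with a lower bound and a matching construction.

### 1.1 Problem, Settings, and Results

Two agents observe signals that are independent given a binary state, and they report their posteriors. The loss is quadratic. Let $V_L$ be the minimax regret over aggregators that are $L$-Lipschitz in the $\ell_1$ norm, as in Guo et al. (2024). Define
$$V=\frac{5\sqrt5-11}{8}=0.022542\ldots,\qquad L^*=\max_{u\ge1}\Big(1-\frac1u\Big)\big(9+4\sqrt5-2u^2\big)=5.1009\ldots$$

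**Theorem 1.1.** *If $L\ge L^*$, then $V_L=V$, and this is also the minimax regret over all aggregators. If $0\le L<L^*$, then $V_L=V+\Theta\big((L^*-L)^3\big)$.*

The theorem combines a lower bound (Theorem 4.1) with a construction (Theorem 5.1). The same construction solves the other continuous setting of Guo et al. (2024).

**Corollary 1.2 (Discrete Reports).** *Restrict the family to structures whose reports lie in $\{0,\frac1N,\dots,1\}$. For every $N\ge2$ the minimax regret is $V$, and one $L^*$-Lipschitz aggregator attains it for all $N$.*

### 1.2 Proof Overview

**Lower bound.** The hard instance of Arieli et al. (2018) belongs to a one-parameter family of equally hard instances. At one end of the family, the first agent is almost uninformed, and she occasionally reports $0$. Nature can replace this rare report by $3.5\%$ and change little else. An optimal aggregator must respond very differently to the two reports, which forces the slope $L^*$.

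**Construction.** We average the two log-odds, extremize the result in the tails, and cap it by a piecewise linear function of slope at most $L^*$.

**Certificates.** Each report has mean equal to the prior. We bound the regret pointwise by $V$ plus terms whose mean is zero for this reason. Convexity reduces these bounds to a few inequalities in one variable.

## 2 Related Work

**Robust Forecast Aggregation.** Arieli et al. (2018) introduce the model and prove the lower bound $V$. Numerical estimates of the best achievable regret have fallen from their $0.0250$ to $0.0226$ (Guo et al., 2024) and $0.022599$ (Chen et al., 2026). The last bound uses a log-odds rule, which is discontinuous at $(0,1)$. We know of no earlier theorem on the Lipschitz constant of optimal aggregators. Other variants of the problem consider substitutable signals (Neyman and Roughgarden, 2022) or base rate neglect (Kong et al., 2024).

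**Pooling Rules and Duality.** The central piece of our rule is the classical logarithmic pool (see Genest and Zidek, 1986). It is also one branch of the precision scheme of Arieli et al. (2018), and a member of the family studied by Chen et al. (2026). Our certificates are a form of weak duality for optimization over distributions of posteriors, as used in information design (e.g., Dworczak and Martini, 2019).

## 3 Problem Statement

**Information Structures and Aggregators.** The state is $\omega\in\{0,1\}$, with prior $\mu=\Pr[\omega=1]$. An information structure $\theta$ gives two agents conditionally independent signals, and the agents report their posteriors $x$ and $y$. An aggregator is a function $f:[0,1]^2\to[0,1]$. It is *$L$-Lipschitz* if
$$|f(x,y)-f(x',y')|\le L(|x-x'|+|y-y'|).$$

**Min-max Problem.** The regret $R(f,\theta)$ is the expected square loss of $f$ minus that of the Bayesian posterior given $\theta$ and both signals. We set $R(f)=\sup_\theta R(f,\theta)$. Then $V_L$ is the infimum of $R(f)$ over $L$-Lipschitz $f$. Throughout, $\bar z=1-z$ and $z_+=\max(z,0)$.

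**Lemma 3.1 (Bordley, 1982; Aumann and Maschler, 1995; Arieli et al., 2018).** *Let $0<\mu<1$. The laws $q_1,q_2$ of the reports have mean $\mu$, and any two finitely supported laws on $[0,1]$ with mean $\mu$ arise from some $\theta$. The density of $(x,y)$ with respect to $q_1\times q_2$ and the omniscient posterior are*
$$\kappa=\frac{xy}{\mu}+\frac{\bar x\bar y}{\bar\mu},\qquad g=g_\mu(x,y)=\frac{xy}{\mu\kappa}.$$
*Moreover, $R(f,\theta)=\iint\kappa\,(f-g)^2\,dq_1\,dq_2$.*

**Constants.** Let
$$\varphi=\frac{1+\sqrt5}2,\qquad r=\sqrt5-2=0.23606\ldots,\qquad a=\frac r{1+r}=0.19098\ldots,\qquad b=1-a.$$
Then $r^{-2}=9+4\sqrt5$, $\;1-r^2=4r$, and
$$V=\frac{ra}2=\frac{\varphi r^2}4=r\Big(b-\frac12\Big)^2.$$

**Lemma 3.2 (The Threshold).** *We have $5.1009<L^*<5.11$. Let $g_*(x)=g_a(x,b)=x/(x+r^2\bar x)$. For all $x\in[0,1]$,*
$$g_*(x)-\sqrt{r\,g_*(x)/2}\le L^*x,$$
*with equality at some $x_*\in(\frac1{30},\frac1{25})$.*

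*Proof.* For $x>0$ write $g_*(x)=ru^2/2$. Then $g_*(x)/x=r^{-2}-2u^2$. The left side therefore equals $x(1-1/u)(r^{-2}-2u^2)$, which is nonpositive when $u\le1$.

The maximum defining $L^*$ is attained at the root of $4u^3-2u^2=r^{-2}$. This root lies in $(1.83,1.834)$ and corresponds to a point $x_*$ in the stated interval. The maximum equals $4u(u-1)^2<5.11$. Evaluating at $u=11/6$ gives $L^*>5.1009$. ∎

## 4 Below the Threshold: A Lower Bound

**Theorem 4.1.** *Every aggregator has $R(f)\ge V$. If $f$ is $L$-Lipschitz with $L<L^*$, then*
$$R(f)\ge V+\frac{(L^*-L)^3}{2\cdot10^7}.$$

*Proof.* Write $R(f)=V+e$. Let $0<\delta<b-a$, $s=a+\delta$ and $t=1-s$. Nature uses the three structures below. For $s=1/2$, the first two form the instance of Arieli et al. (2018).

| Structure | Prior | Reports of agent 1 | Reports of agent 2 |
|---|---|---|---|
| $\theta_1$ | $a$ | $\{0,s\}$ | $\{0,t\}$ |
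| $\theta_2$ | $b$ | $\{s,1\}$ | $\{t,1\}$ |
| $\theta_3$ | $a$ | $\{x_*,s\}$ | $\{0,t\}$ |

**The value $f(0,t)$ is small.** The pair $(s,t)$ has probability $r$ in both $\theta_1$ and $\theta_2$. Its posterior is $b$ in $\theta_1$ and $a$ in $\theta_2$. For every $c$ we have $r(b-c)^2+r(c-a)^2\ge2V$. Hence $R(f,\theta_2)\le V+e$ implies
$$r\,(b-f(s,t))^2\ge V-e.\tag{1}$$
In $\theta_1$, the pair $(0,t)$ has probability $r\delta/t\ge r\delta$ and posterior $0$. With (1), this gives $r\delta f(0,t)^2\le2e$. Thus $e\ge0$ and
$$f(0,t)\le3\sqrt{e/\delta}.\tag{2}$$

**The value $f(x_*,t)$ is large.** Now assume $\delta\le1/20$, so that $s<1/4$. In $\theta_3$ let $\pi=\Pr[x=x_*\mid\omega=1]$ and $g=g_a(x_*,t)$. Then
$$a\pi=\frac{\delta x_*}{s-x_*}\ge\frac{2\delta}{15}.$$
The pairs $(s,t)$ and $(x_*,t)$ have probabilities $(1-\pi)r$ and $a\pi/g$. By (1),
$$V+e\ge(1-\pi)(V-e)+\frac{a\pi}{g}\big(g-f(x_*,t)\big)^2 .$$
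It follows that $(g-f(x_*,t))^2\le rg/2+15e/\delta$.

For $y\in[a,b]$ we have $0\le\partial_yg_a=g_a\bar g_a/(y\bar y)\le2$. Thus $g_*(x_*)-2\delta\le g\le g_*(x_*)$, and Lemma 3.2 gives
$$f(x_*,t)\ge L^*x_*-2\delta-4\sqrt{e/\delta}.\tag{3}$$

**Combining the bounds.** Let $\epsilon=L^*-L$. The Lipschitz condition, (2) and (3) give $\epsilon/30\le2\delta+7\sqrt{e/\delta}$. Taking $\delta=\epsilon/180$ yields
$$e\ge\frac{\epsilon^3}{180\cdot315^2}\ge\frac{\epsilon^3}{2\cdot10^7}.\qquad∎$$

## 5 At the Threshold: An Optimal Aggregator

Let
$$w=\sqrt{\frac{\bar x\bar y}{xy}},\qquad p=\frac1{1+w^2},\qquad S=\frac1{1+w}.$$
Here $p$ is the posterior under a uniform prior, and $S$ is the logarithmic pool. The *uncapped rule* is
$$F=\begin{cases}5p/3&p\le1/5,\\ S&1/5\le p\le4/5,\\ 1-5\bar p/3&p\ge4/5.\end{cases}$$

Fix $0\le\epsilon\le1/2000$ and set
$$L=L^*-\epsilon,\qquad y_0=b-2\epsilon,\qquad y_1=1-\frac3{10L}.$$
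Let $\gamma$ be the piecewise linear function through $(0,0)$, $(y_0,0)$, $(y_1,\frac15)$ and $(1,\frac12)$. Its three slopes are $0$, a number in $(1.5,1.52)$, and $L$. The *cap* is $G(x,y)=Lx+\gamma(y)$.

On the triangle $T=\{x\le y,\ x+y\le1\}$ define
$$f_\epsilon=\begin{cases}\min\{G,F\}&y\le y_0,\\ \min\{G,\max\{F,1/3\}\}&y_0\le y\le y_1,\\ G&y\ge y_1.\end{cases}$$
Extend it to the square by $f_\epsilon(x,y)=f_\epsilon(y,x)=1-f_\epsilon(\bar x,\bar y)$. We write $f=f_\epsilon$ and $T'=\{x\le y,\ x+y\ge1\}$.

**Theorem 5.1.** *The aggregator $f_\epsilon$ is $(L^*-\epsilon)$-Lipschitz. It satisfies $R(f_0)=V$, and $R(f_\epsilon)\le V+O(\epsilon^3)$ as $\epsilon\to0$.*

**Proof Sketch.** Section 5.1 describes the shape of $f$, and Section 5.2 reduces the regret bound to pointwise inequalities. Priors in $[\frac49,\frac59]$ leave enough slack for a bilinear certificate (Section 5.3). The other priors need a tight certificate. We verify it first for $F$ (Section 5.4) and then for the cap (Section 5.5), where the exact value of $L^*$ enters.

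### 5.1 The Aggregator is Lipschitz

The difference $S-5p/3$ has the sign of $(3w+1)(w-2)$, and $dS/dp=1/(2\sqrt{p\bar p}+4p\bar p)$. So for $p\le1/2$ we have $F=\min\{5p/3,S\}$, which is concave and increasing in $p$. In particular, $F$ always lies between $p$ and $S$.

**Lemma 5.2 (Shape).** *The function $f$ is a well-defined $L$-Lipschitz aggregator. On $T$ it has the following properties.*

1. *We have $p-0.01\le f\le1/2$. Either $f=F$, or $f=G$ and $x<1/10$.*
2. *If $y\le y_0$, then $p\le f\le F$.*
3. *If $y_0\le y\le y_1$, then $f=G\le1/3$ where $p\le1/5$, and $f\le F$ where $p\ge1/5$.*

*In addition, $\bar y\gamma(y)^2/y\le0.0039$ for all $y>0$.*

*Proof.* **Continuity.** The curve $p=1/5$ is $x=\bar y/(4-3\bar y)$. Along it $G$ is convex in $y$, and $G<0.29$ at both $y_0$ and $y_1$. Since $G$ increases in $x$, this proves (3).

For $y\ge1/2$, the function $F$ is concave in $x$ on $T$, while $G$ is affine in $x$.

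- At $y=y_0$ we have $G\le F$ at $p=0$ and $p=1/5$, and hence in between.
- At $y=y_1$ we have $G\le F$ at $p=1/5$ and $p=1/2$, and hence in between.

So the three formulas agree where they meet.

On the line $x+y=1$, the cap $L\bar y+\gamma(y)$ is nonincreasing in $y$ and equals $1/2$ for $y\ge y_1$. Thus $f=1/2$ on this line, and the extension is continuous. Also $0\le f\le1/2$ on $T$, so $f=G$ forces $x<1/10$.

**Slopes.** The partial derivatives of $G$ lie in $[0,L]$. On $T$ we have $x\bar x\le y\bar y$, which gives $0\le\partial_yF\le\partial_xF$. It remains to bound $\partial_xF$ where $F$ is selected. There $F\le G$.

- If $p<1/5$, then $y\le y_0$ and $F\le Lx$. For $y\ge1/2$ we get $\partial_xF=F\bar p/(x\bar x)\le L$, since $\bar p\le\bar x$. For $y\le1/2$ we get $\partial_xF=\frac53y\bar y/(xy+\bar x\bar y)^2\le\frac53$.
- If $p>1/5$, then $Lx\ge\frac13-\frac15$, so $x>0.026$. Hence $\partial_xF=S\bar S/(2x\bar x)\le1/(8x\bar x)<5$.

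As $f$ is continuous and piecewise smooth, it is $L$-Lipschitz.

**Comparison with $p$.** On $T$ we have $F\ge p$, so it suffices to bound $G$. If $y\le y_0$, then $p\le x/r\le G$, which proves (2). If $y\ge y_1$, use $1-x-y=\bar x\bar y(1-2p)/\bar p$ and $L\bar y\le0.3$ to get
$$G-p=\tfrac12-L(1-x-y)-p\ \ge\ \bar p+\frac{0.3}{\bar p}-1.1\ >\ -0.01.$$
For fixed $x$, the function $p-G$ is convex in $y$ on $[y_0,\min\{y_1,\bar x\}]$. It is below $0.01$ at both ends, which completes (1).

**The last claim.** For $y\ge y_1$ we have $\bar y\gamma^2=\bar y(\frac12-L\bar y)^2\le1/(54L)$ and $y>0.941$. For $y_0\le y\le y_1$ we have $\bar y\gamma^2\le1.52^2\cdot\frac4{27}\cdot0.192^3$ and $y>0.8$. Both cases give the bound. ∎

Reflecting (2), and using $y_0>4/5$, we obtain
$$F\le f\le p\qquad\text{on }T'\cap\{x\ge1/5\}.\tag{4}$$

### 5.2 Pointwise Certificates Bound the Regret

From now on fix $\mu\in(0,1)$ and let $m=\mu/\bar\mu$, so that $g=1/(1+mw^2)$.

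**Lemma 5.3 (Certificate).** *Suppose that $B_1,B_2$ are continuous on $[0,1]$, and that on the open square*
$$\kappa(f-g)^2\le W+(x-\mu)B_1(y)+(y-\mu)B_2(x).$$
*Then $R(f,\theta)\le W$ for every $\theta$ with prior $\mu$.*

*Proof.* Set the left side to $0$ where $\kappa=0$. Both sides are then continuous, so the inequality holds on the closed square. Integrate it against $q_1\times q_2$. ∎

Any bilinear polynomial with value $W$ at $(\mu,\mu)$ is a right side of this form. By the lemma, we may assume $0<x,y<1$ below.

**Lemma 5.4 (Overshooting).** *Let $\mu\le5/9$ and fix $y>y_0$. Let $\Lambda$ be an affine function with $\Lambda(0)\ge\gamma(y)^2$. If $(F-g)_+^2\le\Lambda(g)$ for all $x\in(0,\bar y]$, then $(f-g)_+^2\le\Lambda(g)$ for all these $x$.*

*Proof.* By Lemma 5.2, there is a point $x_c$ with $f=G$ on $[0,x_c]$ and $f\le F$ on $[x_c,\bar y]$. (If $y\ge y_1$, take $x_c=\bar y$.) The claim is immediate on the second interval.

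Since $y>\mu$, the report $x$ is a convex function of $g$. So $(G-g)_+^2-\Lambda(g)$ is convex in $g$. It is nonpositive at $x=0$ and $x=x_c$, and hence in between. ∎

### 5.3 Balanced Priors Have Regret at Most $V$

**Proposition 5.5.** *If $\mu\in[\frac49,\frac59]$, then $R(f,\theta)\le V$.*

*Proof.* Let $\delta=\frac12-\mu$, so $|\delta|\le\frac1{18}$ and $m\in[\frac45,\frac54]$. Define
$$\ell(g)=0.0182+\frac\delta2(g-\mu),\qquad C=\kappa\,\ell(g)+(V-0.0182)\,\frac{x\bar y+\bar xy}{2\mu\bar\mu}.$$
The function $C$ is bilinear and equals $V$ at $(\mu,\mu)$. We show that $\kappa(f-g)^2\le C$. Both sides are invariant under swapping the agents and under $(x,y,\mu)\mapsto(\bar x,\bar y,\bar\mu)$, so we work on $T$.

For $g\in[0,1]$ we have $\ell\ge0.0182-\frac1{81}$. Hence $\sqrt\ell>0.076$ and $|d\sqrt\ell/dg|<1/5$. Lemma 5.2 gives
$$g-f\le|g-p|+0.01\le\tfrac14\ln\tfrac54+0.01<\sqrt\ell,$$
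which settles the case $f\le g$.

Next we show that $F-g\le\sqrt\ell$ for $p\le1/2$. For $p<1/5$ we have $dF/dg\ge\frac53\cdot\frac45=\frac43$. For $1/5<p\le1/2$, that is, for $1\le w<2$,
$$\frac{dF}{dg}=\frac{(1+mw^2)^2}{2mw(1+w)^2}\le\frac{(4+5w^2)^2}{40w(1+w)^2}\le\frac45 .$$
The last step holds because the middle expression increases on $[1,2]$. Thus $F-g-\sqrt\ell$ is largest at $p=1/5$.

At that point $g=\frac15+k\delta$, where $k=16/(25-30\delta)$, and
$$\ell-\Big(\frac13-g\Big)^2=\Big(0.0182-\frac4{225}\Big)+\Big(\frac{4k}{15}-\frac3{20}\Big)\delta+\Big(\frac{1+k}2-k^2\Big)\delta^2 .$$
As $0.6\le k<0.69$, all three coefficients are positive. If $\delta<0$, then $k\le0.64$, and the sum is at least $0.0004-0.021|\delta|+\delta^2/3>0$.

For $y\le y_0$ we are done, since $f\le F$. For fixed $y>y_0$, the function $C$ is a linear combination of $\kappa g$ and $\kappa\bar g$, so $C/\kappa$ is affine in $g$. At $g=0$ it is at least
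$$\frac{(V-0.0182)\,y}{2\mu\bar y}\ge\frac{0.0039\,y}{\bar y}\ge\gamma(y)^2 .$$
Lemma 5.4 completes the proof. ∎

### 5.4 Skewed Priors: A Certificate for the Uncapped Rule

In this subsection and the next, $\mu\le4/9$ and $x\le y$. Thus $m\le4/5$ and $g\ge p$. Let
$$X=\frac{m\bar x}x,\qquad Y=\frac{m\bar y}y,\qquad \hat m=\min\{m,r\},\qquad \beta(y)=\frac V2\Big(1-\frac{\hat m\bar y}{r^2y}\Big)_+ .$$
Our certificate is
$$Q=V+(X-1)\beta(y)+(Y-1)\beta(x).$$
For a forecast $c$ write $U(c)=\mu(c-g)^2/g$. We aim for $U(f)\le Q$. After multiplication by $xy/\mu^2$, this inequality has the form required by Lemma 5.3.

Put $j=w\sqrt{m\hat m}/r$. We have two lower bounds on $Q$:
$$Q\ge V\Big(1-\tfrac12(1-j)_+^2\Big)\ \text{ if }\beta(x)=0,\qquad\quad Q\ge\frac{V\hat mw}{r^2}\ \text{ if }\beta(x)>0.\tag{5}$$
The first follows from $(1-s)(1-t)\le(1-\sqrt{st})^2$ for $s,t\in[0,1]$. The second follows from $Q\ge V-\beta(x)-\beta(y)$ and the AM–GM inequality. Note also that $\beta(x)>0$ implies $X<1$, and that $X<1$ implies $g>y$.

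In the next two proofs, $\rho=mw$ and $\tau=\rho/r$.

**Lemma 5.6 (Logarithmic Pool).** *If $w\le2$, then*
$$U(F)\le U(S)\le V\min\Big\{1-\tfrac59(1-j)_+^2,\ \frac{\hat mw}{r^2}\Big\}.$$

*Proof.* Either $F=S$ or $S\le F\le p\le g$, which gives the first inequality.

Let $d=(1-w)/(1+w)$. Since $(\rho+w)(1+\rho w)\ge w(1+\rho)^2$,
$$U(S)=\frac{\rho w^2(1-\rho)^2}{(\rho+w)(1+\rho w)(1+w)^2}\le(1-d^2)\,\psi(\rho),\qquad\text{where }\ \psi(\rho)=\frac{\rho(1-\rho)^2}{4(1+\rho)^2}.$$
Expanding both sides verifies the identity
$$V-\psi(\rho)=V(1-\tau)^2\,\frac{1-\rho/\varphi}{(1+\rho)^2}.$$
We have $\rho\le8/5<\varphi$, and the last fraction exceeds $5/9$ when $\rho\le r$. Therefore
$$1-\frac{U(S)}V\ge d^2+\tfrac59(1-d^2)(1-\tau)_+^2.\tag{6}$$

If $m\le r$, then $j=\tau$, and (6) gives the first term of the minimum. It also does so if $j\ge1$. Otherwise $w\le j=\sqrt{\tau w}<1$ and $\sqrt\tau\ge w$, so
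$$1-j=(1-\sqrt w)+\frac{\sqrt w\,(1-\tau)}{1+\sqrt\tau}\le d+\tfrac12\sqrt{1-d^2}\,(1-\tau)_+ .$$
By Cauchy–Schwarz, the right side of (6) is then at least $\frac{20}{29}(1-j)^2\ge\frac59(1-j)^2$.

Finally, $U(S)\le\min\{\rho/4,\,4Vw\}\le V\hat mw/r^2$, because $V/r^2>1/4$ and $1/r>4$. ∎

**Lemma 5.7 (Uncapped Rule).** *We have $U(F)\le Q$.*

*Proof.* By (5) and Lemma 5.6, we may assume $w\ge2$, so $F=5p/3$.

**First we show $U(F)\le V$.** Put $n=p/g=p+m\bar p$ and $s=5n/3$, so that $U(F)=\mu g(1-s)^2$. If $s\ge1$, this expression increases with $p$. It is then at most its value at $p=1/5$, which is at most $V$ by Lemma 5.6.

If $s\le1$, let $c=(1-\sqrt{1-n^2})/2$. The quadratic $(1-c)m^2-nm+c$ in $m$ has discriminant zero, so $m(n-m)\le c(1-m^2)$. Also $\sqrt{1-n^2}\ge1-5n^2/9$ for $n\le3/5$. Hence
$$\mu g=\frac{m(n-m)}{n(1-m^2)}\le\frac cn\le\frac{3s}{20-2s^2}.$$
It remains to check that $s(1-s)^2+\frac{2V}3s^2\le\frac{20V}3$. The left side is at most
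$$\frac4{27}-\frac13\Big(s-\frac13\Big)^2+\frac{s^2}{66}\ \le\ \frac4{27}+\frac1{567}\ <\ 0.15\ <\ \frac{20V}3 .$$

If $\tau\ge1$, both bounds in (5) are at least $V$, and we are done.

**Now let $\tau<1$.** Then $m<r$, $j=\tau$ and $\hat mw/r^2=\tau/r$. Keep $w$ fixed and write
$$U(F)=\frac{\rho H(\rho)}{1+\rho w},\qquad H(\rho)=\frac{(1-F-Fw\rho)^2}{\rho+w}.$$
The function $H$ is convex and decreasing on $[0,r]$. With $k=rw$, we claim that
$$rH(r)\le V(1+k),\qquad rH(0)\le V(2+\min\{k,1\}).$$

The first bound is $U(F)\le V$ at $\rho=r$. For $w\ge4$, the second follows from $rH(0)\le r/4<2.9V$. For $2\le w\le4$, the function $1-F$ is concave in $w$, and its tangent at $7/3$ gives
$$(1-F)^2\le(0.305+0.188w)^2\le0.19w+0.0225w^2\le Vw(2/r+w).$$
By convexity, the middle inequality needs checking only at $w=2$ and $w=4$. This proves the claim.

Bounding $H$ by its chord now yields
$$\frac{U(F)}V\le1-\frac{(1-\tau)^2+\tau(1-\tau)(k-1)_+}{1+k\tau}\le1-\frac{(1-\tau)^2}2 .$$
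Also $U(F)\le\rho H(0)\le3V\tau\le V\tau/r$. By (5), the lemma follows. ∎

### 5.5 Skewed Priors: The Cap Preserves the Certificate

For $g>0$ and $c\ge0$, let $h(g,c)=(g-c)_+^2/g$. This function is jointly convex, nondecreasing in $g$, and nonincreasing and $2$-Lipschitz in $c$. Write $\xi=\bar x/x$.

**Lemma 5.8 (The Critical Slope).** *Suppose $x\le1/10$, $y\le b$ and $\beta(x)=0$. Then both $h(g,L^*x)$ and $h(g,G)$ are at most $Q/\mu$.*

*Proof.* Define
$$z=r^2\xi\ge\tfrac12,\qquad \lambda=\frac Y{r^2},\qquad v=\frac{\bar y}{ry}\ge1,\qquad P=1-L^*x,\qquad A=P-L^*r^2\bar x>0.$$
Then $g=1/(1+\lambda z)$, $\;1/\mu=1+v/(\lambda r)$ and $P-A\ge1/4$. Moreover,
$$h(g,L^*x)=\frac{(\lambda A+(1-\lambda)P)_+^2}{1+\lambda z},\qquad A^2\le\frac r2(1+z),\tag{7}$$
where the inequality restates Lemma 3.2. We prove
$$h(g,L^*x)\le\frac Q\mu-\frac{V(v-1)}{r\max\{\lambda,1\}}.\tag{8}$$

**Case 1: $\lambda=1+s\ge1$.** Here $\beta(y)=0$ and $Q=V$. Since $P-A\ge A/3$ and $z/(1+z)\ge1/3$, (7) gives
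$$\lambda\,h(g,L^*x)\le\frac r2\cdot\frac{(1+s)(1-s/3)_+^2}{1+s/3}\le\frac r2 .$$
The last step uses $1+s\le(1+s/3)^3$. As $r/2=V(1+1/r)$, we get $h(g,L^*x)\le V(1+1/(\lambda r))$, which is (8).

**Case 2: $\lambda=1-\sigma<1$.** Here $m<r$ and $\beta(y)=V\sigma/2$, so
$$\frac Q\mu\ge\frac V2\Big[(1+\lambda)\Big(1+\frac1{\lambda r}\Big)+\sigma\xi\Big]+\frac{V(v-1)}r .$$
It therefore suffices to show that
$$\Delta=(1+\lambda z)\big[(1+\lambda)(\lambda+1/r)+\lambda\sigma\xi\big]-\frac2V\lambda(\lambda A+\sigma P)^2\ \ge\ 0.$$
Using $\lambda+\sigma=1$, expand $\Delta=\sigma^3/r+c_1\sigma^2\lambda+c_2\sigma\lambda^2+c_3\lambda^3$, where
$$\begin{aligned}
c_1&=1+4/r+(1+r)\xi-2P^2/V,\\
c_2&=2(1+1/r)+(1+z)(1+3/r+\xi)-4AP/V,\\
c_3&=2(1+1/r)(1+z)-2A^2/V.
\end{aligned}$$

We bound the three coefficients.

- By (7), $c_3\ge0$.
- Let $t=L^*x<2/3$. The tangent at $0.21$ shows that $t(1-t)^2\le0.07+0.3t$. Hence
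$$c_1\ge16.7+6.3/t-88.8(1-t)^2\ge-10 .$$
- We have $P\le1-5.1/(1+z/r^2)$. This bound is concave in $z$, and its tangent at $1$ gives $P\le0.476+0.256z$. With $A\le P-1/4$ and $z\ge1/2$,
$$c_2\ge24.18+31.65z+17.94z^2-177.5\,(0.476+0.256z)(0.226+0.256z)\ge5-0.25z+6.3z^2\ge6 .$$

Thus $\Delta\ge\sigma(\sigma^2/r-10\sigma\lambda+6\lambda^2)\ge0$, because $100<24/r$. This proves (8), and with it the first assertion.

For the second assertion we may assume $g>G$. Then $1>Lx/g\ge L\lambda r^2\bar x$, so $\lambda<4$. The term subtracted in (8) is then at least $(b-y)/8$. Replacing $L^*x$ by $G$ raises $h$ by at most $2(\epsilon/10-\gamma(y))_+$. This is at most $(b-y)/8$, since $(b-y)/8+2\gamma(y)\ge(b-y_0)/8=\epsilon/4$. ∎

Define the correction term
$$\alpha(y)=\Big(\frac{\mu\bar y\,\gamma(y)^2}y-\beta(y)\Big)_+ .$$
Section 5.6 shows that it vanishes when $\epsilon=0$.

**Proposition 5.9.** *We have $U(f)\le Q+(X-1)_+\,\alpha(y)$.*

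*Proof.* By Lemma 5.7, the claim holds whenever $f$ lies weakly between $F$ and $g$. Assume that it does not.

**Case 1: $\beta(x)>0$.** By Lemma 5.2(1) and (4), we have $x<1/5$. Then $\hat m<r^2/4$, so $\hat m=m$ and
$$Q\ge V-\beta(x)-\beta(y)\ge\frac{VX}{2r^2}\ge\frac{\mu\xi}5 .$$
On $T'$ both $f$ and $g$ lie in $[\frac12,1]$, so $U(f)\le\mu/2\le Q$.

On $T$ we have $x<1/10$, so $Q\ge\mu$. Also $f\le2g$: either $y\le y_0$ and $f\le F\le2p$, or $g>y>1/2$. Hence $U(f)\le\mu g\le Q$.

**Case 2: $\beta(x)=0$ and $f>g$.** On $T'$, Lemma 5.2(1) gives $f-g\le0.01$, so $U(f)<V/2\le Q$.

On $T$ we have $f>F$, so $y>y_0$. For this $y$ define
$$\Lambda=\frac g\mu\big[V+(X-1)(\beta(y)+\alpha(y))\big].$$
Since $gX=\bar gy/\bar y$, this is an affine function of $g$ with $\Lambda(0)\ge\gamma(y)^2$. We check the remaining hypothesis of Lemma 5.4.

- Where $X\ge1$, Lemma 5.7 gives $\Lambda\ge(F-g)^2$.
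- Where $X<1$, we have $g>y>F$. Also $\Lambda\ge0$, because $\beta+\alpha\le V/2$ by Lemma 5.2.

Lemma 5.4 now gives the claim.

**Case 3: $\beta(x)=0$ and $f<g$.** Then $f<F$. By Lemma 5.2 and its reflection, one of the following holds:

- (i) $x<1/10$ and $f=G(x,y)$;
- (ii) $y_0<\bar x<y_1$, $\;p>4/5$, and $f=1-\gamma(\bar x)-L\bar y$.

Alternative (i) includes the points of $T'$ with $\bar x\ge y_1$, where $f=\frac12+L(x-\bar y)=G$. Lemma 5.8 settles (i) for $y\le b$.

For the remaining points, fix $x$ and vary $\eta=\bar y/y$ in $[0,r]$. Then $g=1/(1+X\eta)$ is convex in $\eta$, and $Q$ is affine. So $h(g,c(\eta))-Q/\mu$ is convex for any nonnegative affine function $c$. It suffices to find such a minorant $c$ and check two endpoints. At $\eta=0$ we have $g=1$ and
$$\frac Q\mu=\frac V2\Big(\frac1\mu+\frac\xi{\bar\mu}\Big)\ge\frac V2\big(1+\sqrt\xi\big)^2.\tag{9}$$

In (i), take $c=L^*x+0.23(1-\eta/r)$ on $[0,r]$. We have $c\le G$, because $\gamma(y)\ge1.5(y-b)+3\epsilon$ and $y-b\ge ab(1-\eta/r)$. Lemma 5.8 covers $\eta=r$. At $\eta=0$, we use (9) and AM–GM:
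$$c(0)+\sqrt{V/2}\,\big(1+\sqrt\xi\big)\ \ge\ 0.33+5x+\frac{0.1}{\sqrt x}\ \ge\ 0.33+\frac3{\sqrt[3]{80}}\ >\ 1 .$$

In (ii), the condition $p\ge4/5$ means $\eta\le\eta_c=x/(4\bar x)<1/16$. On $[0,\eta_c]$ the function $f=1-\gamma(\bar x)-L\eta/(1+\eta)$ is convex. Let $c$ be its tangent at $\eta_c$. By Lemma 5.2(3), $c(\eta_c)\ge2/3=F$, so Lemma 5.7 covers this endpoint. At the other endpoint,
$$c(0)=1-\gamma(\bar x)-L\Big(\frac{\eta_c}{1+\eta_c}\Big)^2>\frac34 .$$
Since $\xi>4$, (9) gives $Q/\mu\ge9V/2>1/16>h(1,c(0))$. ∎

### 5.6 Proof of Theorem 5.1

Lemma 5.2 gives the Lipschitz bound. The priors $0$ and $1$ cause no regret. By symmetry and Proposition 5.5, we may assume $0<\mu\le4/9$. All implied constants below are absolute, and $\epsilon$ is sufficiently small.

**The correction is small and local.** By convexity, $\gamma(y)\le((y-b)_++2\epsilon)/(2a)$. For $y>b$, put $v=\bar y/(ry)<1$. Then $(y-b)/a\le1-v$, so
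$$\frac{\mu\bar y}y\Big(\frac{y-b}{2a}\Big)^2\le\frac{\mu r\,v(1-v)^2}4\le\frac{r(1-v)}{36}\le0.6\,\beta(y).$$
Hence $\alpha\equiv0$ when $\epsilon=0$. In general, $\alpha(y)>0$ forces $|y-b|\le7\epsilon$. It then follows, in turn, that
$$\alpha(y)+\beta(y)=O(\epsilon^2),\qquad \frac{\hat m\bar y}{r^2y}=1+O(\epsilon),\qquad \hat m=r-O(\epsilon).\tag{10}$$

**The corrected certificate.** We claim that on the whole open square,
$$U(f)\le\tilde Q+O(\epsilon^3),\qquad\text{where }\ \tilde Q=Q+(X-1)\alpha(y)+(Y-1)\alpha(x).\tag{11}$$
If neither added term is negative, Proposition 5.9 gives (11) with no error. This covers $\epsilon=0$.

Otherwise, drop the convention $x\le y$ and assume by symmetry that $\alpha(y)>0$ and $X<1$. Then $y=b+O(\epsilon)$ and $x>\mu\ge a-O(\epsilon)$.

Suppose first that $x\le3/4$. Then $f=F$, $\;w<2$ and $\alpha(x)=\beta(x)=0$. By (5) and Lemma 5.6, $Q-U(f)\ge\frac V{18}(1-j)_+^2$. By (10), $j^2=X+O(\epsilon)$, so $1-X\le2(1-j)_++O(\epsilon)$. Therefore
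$$U(f)-\tilde Q\le O(\epsilon^2)(1-j)_++O(\epsilon^3)-\frac V{18}(1-j)_+^2\le O(\epsilon^3).$$

Suppose next that $x>3/4$. Then $w^2<0.08$, so $1-F<1/8$. By (4), $U(f)\le\mu(1-F)^2<V/3$. On the other hand, $\tilde Q\ge V/2-O(\epsilon^2)$. This proves (11).

**From the certificate to the regret.** Multiply (11) by $xy/\mu^2$. The left side becomes $\kappa(f-g)^2$. On the right side, $xy/\mu^2$ is bilinear with value $1$ at $(\mu,\mu)$, and
$$x(X-1)=\frac{\mu-x}{\bar\mu},\qquad y(Y-1)=\frac{\mu-y}{\bar\mu}.$$
Lemma 5.3 therefore gives $R(f_\epsilon)\le V+O(\epsilon^3)$ and $R(f_0)\le V$. Theorem 4.1 gives $R(f_0)\ge V$. ∎

*Proof of Theorem 1.1.* Combine Theorems 4.1 and 5.1. When $L^*-L$ is bounded away from zero, the cubic upper bound follows from $V_L\le1$. ∎

*Proof of Corollary 1.2.* For $N\ge2$ the grid contains a point $s\in(a,b)$. The structures $\theta_1$ and $\theta_2$ of Section 4 then have all their reports on the grid, and they alone force regret $V$. The aggregator $f_0$ attains this value. ∎

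## 6 Conclusion and Discussion

For two conditionally independent agents, the Lipschitz restriction of Guo et al. (2024) costs nothing exactly when $L\ge L^*$. In that range, and in their discrete reports setting with $N\ge2$, a single formula is optimal. Below the threshold the cost grows only cubically, so $L^*$ would be hard to locate from numerical estimates of the regret.

Several questions remain. We have not determined the leading constant of the cubic law, or the value of $V_L$ far below the threshold. The constant $L^*$ is specific to the $\ell_1$ norm and the quadratic loss. It would also be interesting to know whether an optimal Lipschitz aggregator exists for three or more agents.
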